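# Saturated Designs in the Aspect Problem and Perfect Phylogenies

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** In the 'Aspect problem', the mixture model of local realism is fitted to the outcomes of a Bell-type experiment. We ask for which sets of joint settings this model is saturated, meaning that it reproduces every no-signalling law with finitely many outcomes. For all numbers of players and settings, these are exactly the sets that have a perfect phylogeny. The proof extends Vorob'ev's theorem on consistent marginals to the case where only some of the marginals have to be matched. It follows that recognizing saturation is NP-complete. For every distribution of the settings, we also find the largest Kullback–Leibler distance of a no-signalling law from local realism, the number of outcomes being unrestricted. With two players, or at most three settings per player, quantum laws give the same characterization and the same supremum.

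*Key words:* Aspect problem, junction tree, marginal problem, mixture model, perfect phylogeny

## 1. Introduction

Many statistical models assert that the observed distributions are marginals of one distribution that is never observed as a whole. Fitting such a model can be a large computation. It is therefore useful to know beforehand whether the pattern of observation allows the model to be wrong at all.

A case in point is the Aspect problem of Groeneboom *et al.* (2008). Each of $\alpha$ players chooses one of $\beta$ settings and obtains one of $\gamma$ outcomes. *Local realism* (LR) says that the outcomes of all $\alpha\beta$ settings have a joint distribution, which can be estimated by the support reduction algorithm. The Kullback–Leibler distance left by the best fit measures the strength of the experiment (Van Dam *et al.*, 2005). Strong experiments often use only some combinations of settings: Gill (2007) discusses one that uses 4 out of 8 and one that uses 10 out of 25. Which selections leave anything to test?

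The classical result on such questions is due to Vorob'ev (1962). Every consistent family of distributions on a given system of sets has a joint distribution if and only if the system is acyclic. Xu & Cabello (2019) give a counterpart for quantum contextuality. These theorems do not answer our question. The players *could* have used the other combinations of settings, so these have distributions too. Those distributions constrain the data, although the model does not have to fit them.

The closest earlier work is that of Auberson *et al.* (2004), who settled the case of two settings per player in the language of position and momentum marginals. The case of two players follows from Vorob'ev's theorem and the chained Bell inequalities (Braunstein & Caves, 1990). For database relations instead of probability distributions, the analogous question is answered by the tree projection theorem (Sagiv & Shmueli, 1993; Greco & Scarcello, 2017). Consistent relations need not carry consistent probabilities, however, so the counterexamples given by that theorem do not transfer. For probabilities, Carbonnel *et al.* (2022) treat the case where consistency is imposed on all sets up to a fixed size.

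We answer the question for all $\alpha$ and $\beta$, assuming only that the players cannot signal to each other. Read each combination of settings as a species, each player as a character and each setting as a state of that character. Then LR is untestable precisely when the species can be placed on an evolutionary tree in which no state arises twice. That this condition suffices follows from the usual gluing of distributions along a tree. The new part is the converse, which we prove for arbitrary set systems. For $\beta\le3$ we show that the counterexamples can be taken quantum mechanical.

Section 2 contains the characterization and the formula for the largest distance. Section 3 deals with quantum laws and with the role of the number of outcomes. All proofs are in the Appendix.

## 2. Description of the model and characterization of saturation

Let $\alpha,\beta\ge2$. A *variable* is a pair consisting of a player and one of her settings, and $V$ denotes the set of variables. A *joint setting* $x$ is a subset of $V$ containing one variable of each player. We write it as a string of settings, such as $211$.

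A *law* $p$ with finite outcome set $\Omega$, where $|\Omega|=\gamma$, specifies a distribution $p_x$ on $\Omega^x$ for every joint setting $x$. It is *no-signalling* if $p_x$ and $p_y$ have the same marginal on $x\cap y$, for all $x$ and $y$. It is *quantum* if

$$p_x(z)=\Big\|\Big(\bigotimes_{v\in x}\Pi_{v,z_v}\Big)\psi\Big\|^2 .$$

Here each player has a finite-dimensional Hilbert space, $\psi$ is a unit vector in their tensor product, and $(\Pi_{v,\omega})_{\omega\in\Omega}$ are orthogonal projections adding up to the identity on the space of the player of $v$. Quantum laws are no-signalling. Both classes are closed under *products*, that is, under running independent experiments with the same settings and reporting all outcomes.

A *design* $\mathcal D$ is a set of joint settings, namely those used with positive probability. An *assignment* is an element of $\Omega^V$. We say that $p$ is *LR on* $\mathcal D$ if there is a distribution $q$ on assignments whose marginals satisfy

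$$q_x=p_x\quad\text{for all }x\in\mathcal D. \tag{1}$$

This is the mixture representation (6) of Groeneboom *et al.* (2008), restricted to the rows belonging to $\mathcal D$. We call $\mathcal D$ *saturated* if, for every finite $\gamma$, every no-signalling law is LR on $\mathcal D$. On such a design, LR attains the same maximal likelihood as the no-signalling model, whatever the data.

As an example, take $\mathcal D=\{211,121,112\}$. The pairwise overlaps form a triangle, so Vorob'ev's condition fails. Still, the design is saturated. Draw outcomes for the unused joint setting $111$, and then draw each player's outcome for setting 2 conditionally on the outcomes of the other two players for setting 1.

This suggests a definition. A design is *tree-like* if there is a finite tree with nodes labelled by joint settings, such that:

- every member of $\mathcal D$ occurs as a label;
- for each variable, the nodes whose label contains it form a connected (possibly empty) set.

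Labels outside $\mathcal D$ are allowed. In phylogenetics, such a tree is called a *perfect phylogeny* (Buneman, 1974; Steel, 1992).

**Theorem 1**

*A design $\mathcal D$ is saturated if and only if it is tree-like. If it is not tree-like, there is even a no-signalling law $p$ such that every assignment $z$ has $p_x(z_x)=0$ for some $x\in\mathcal D$.*

*Remark 1.* Deciding whether a given list of species has a perfect phylogeny is NP-complete (Bodlaender *et al.*, 1992; Steel, 1992). It takes polynomial time if the number of states is fixed (Agarwala & Fernández-Baca, 1994). By theorem 1, recognizing saturated designs is NP-complete in general, and polynomial for fixed $\beta$.

We derive theorem 1 from a general result on marginals. Let $V$ now be any finite set. A *complex* $\mathcal B$ is a family of subsets of $V$ that contains all singletons and is closed under taking subsets. A *consistent family* on $\mathcal B$ consists of finite sets $\Omega_v$ and distributions $p_S$ on $\prod_{v\in S}\Omega_v$, for $S\in\mathcal B$, such that $p_U$ is the marginal of $p_S$ whenever $U\subset S$.

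Let $\mathcal D\subset\mathcal B$. The family is *contradictory on* $\mathcal D$ if every $z\in\prod_{v\in V}\Omega_v$ has $p_x(z_x)=0$ for some $x\in\mathcal D$. A *junction tree for $\mathcal D$ in $\mathcal B$* is a finite tree labelled by members of $\mathcal B$, such that each member of $\mathcal D$ is contained in a label, and the nodes containing any given $v$ form a connected (possibly empty) set.

**Theorem 2**

*Let $\mathcal B$ be a complex and $\mathcal D\subset\mathcal B$. The following are equivalent.*

(i) *There is a junction tree for $\mathcal D$ in $\mathcal B$.*

(ii) *For every consistent family on $\mathcal B$, some joint distribution $q$ satisfies* (1).

(iii) *No consistent family on $\mathcal B$ is contradictory on $\mathcal D$.*

Vorob'ev's theorem is the case $\mathcal D=\mathcal B$. We use it in the following known form, for which see also Atserias & Kolaitis (2021).

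**Lemma 1**

*If there is no junction tree for $\mathcal B$ in $\mathcal B$, then some consistent family $r$ on $\mathcal B$, with uniform one-dimensional marginals, is contradictory on $\mathcal B$.*

The difficulty is that the contradiction in lemma 1 may occur on a set $S$ that is not observed. The next lemma exploits this. If a value on $S$ never occurs, we can attach a second experiment to it, in which a variable of $S$ takes part only when it shows its coordinate of that value. The variables of $S$ then never all take part, so the second experiment needs no distribution on $S$. The use of one extra coordinate per forbidden configuration is reminiscent of Hodkinson & Otto (2003). Write

$$\mathcal B_S=\{U\in\mathcal B: S\not\subset U\}.$$

**Lemma 2**

*Let $\mathcal D\subset\mathcal B$, and suppose that a family $r$ as in lemma 1 exists. Suppose also that, for every $S\in\mathcal B$ with $|S|\ge2$ that is contained in no member of $\mathcal D$, some consistent family on $\mathcal B_S$ is contradictory on $\mathcal D$. Then some consistent family on $\mathcal B$ is contradictory on $\mathcal D$.*

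To see how this works, take three players $A,B,C$, and suppose that only the pairs

$$A_1B_2,\quad B_2A_2,\quad A_2B_1,\quad A_1C_1,\quad C_1B_1,\quad B_1C_2,\quad C_2A_1 \tag{2}$$

have to be matched. Let $r$ give uniform bits that agree on the first three pairs and disagree on the unobserved pair $A_1B_1$. For $t=0,1$, add a contradictory family on the cycle $A_1C_1B_1C_2$, in which $A_1$ and $B_1$ take part only if their own first bit is $t$. In an actual run they never both do. But an assignment that is possible on the first three pairs gives $A_1$ and $B_1$ the same first bit, and therefore runs into one of the added contradictions.

We return to Bell-type experiments. Let the joint settings be drawn from a distribution $\pi$ with support $\mathcal D$. The distance from LR is

$$K_\pi(p)=\min_q\sum_{x\in\mathcal D}\pi_x\sum_z p_x(z)\log\frac{p_x(z)}{q_x(z)} .$$

Define

$$E(\pi)=\min_\lambda\Big\{-\sum_{x\in\mathcal D}\pi_x\log\sum_{\mathcal F\ni x}\lambda_{\mathcal F}\Big\}, \tag{3}$$

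where $\lambda$ runs over the probability vectors indexed by the tree-like subsets $\mathcal F$ of $\mathcal D$.

**Theorem 3**

*The maximum of $K_\pi(p)$ over all no-signalling laws with finitely many outcomes exists and equals $E(\pi)$.*

*Remark 2.* Expression (3) is the entropy of a convex corner in the sense of Csiszár *et al.* (1990). It is also a maximum likelihood problem of the same form as the Aspect problem, with an incidence matrix whose columns are the tree-like subdesigns. So the support reduction algorithm applies to it, and the outcomes no longer appear.

## 3. Quantum laws and examples

### Two players or three settings

The laws constructed in section 2 need not be quantum. For $\alpha=2$ or $\beta\le3$, they can be replaced by very small quantum experiments. In part (a) below, the new case is $\alpha\ge3$, $\beta=3$.

**Theorem 4**

*Suppose that $\alpha=2$ or $\beta\le3$.*

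(a) *If $\mathcal D$ is not tree-like, some quantum law with $\gamma=2$, using at most three qubits in total, is not LR on $\mathcal D$.*

(b) *For every $\pi$, the supremum of $K_\pi(p)$ over all quantum laws with finitely many outcomes equals $E(\pi)$.*

The *pair graph* of two players joins a variable of one to a variable of the other if they occur together in a member of $\mathcal D$. If it is a forest, the restriction of $\mathcal D$ to these two players is tree-like. If it has a cycle, a chained Bell inequality can be violated.

The interesting designs are those that are not tree-like although all pair graphs are forests. Table 1 shows three, together with experiments that refute LR on them. Here $Z$ and $X$ are the Pauli matrices. Their eigenvectors for the eigenvalues $1,-1$ are $\vert0\rangle,\vert1\rangle$ and $\vert+\rangle,\vert-\rangle$, respectively, where $\vert\pm\rangle=(\vert0\rangle\pm\vert1\rangle)/\sqrt2$. Outcomes are eigenvalues, and unlisted variables are constant.

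Table 1. *Three designs that no pair of players can use to refute LR, but three players can*

| | Design | State | Observables |
|---|---|---|---|
| I | 111, 211, 132, 223, 322 | $(\vert000\rangle+\vert111\rangle)/\sqrt2$ | $A_1,A_2$: $(Z\pm X)/\sqrt2$; $B_1,C_1$: $X$; $A_3,B_2,C_2$: $Z$ |
| II | 111, 221, 132, 213, 322 | $(2\vert{+}{+}1\rangle-\vert000\rangle)/\sqrt5$ | $A_1,B_1,C_1$: $X$; $A_2,B_2,C_2$: $Z$ |
| III | 112, 221, 131, 213, 322 | $(\sqrt8\,\vert{+}{+}{+}\rangle-\vert000\rangle)/\sqrt7$ | $A_1,B_1,C_2$: $X$; $A_2,B_2,C_1$: $Z$ |

Experiment I uses the inequality of Clauser *et al.* (1969), and experiments II and III use the type of argument introduced by Hardy (1993).

To show that these three experiments suffice, we use a result on three-state phylogenies. For a variable $v$, let $\mathcal D_v=\{x\in\mathcal D:v\in x\}$. Two subsets of $\mathcal D$ *cross* if they cut $\mathcal D$ into four non-empty parts. Call $v$ *dependent* if $\mathcal D_v$ crosses both $\mathcal D_w$ and $\mathcal D_{w'}$, for two different variables $w,w'$ of one other player.

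**Lemma 3** (Lam *et al.*, 2011; Shutters & Fernández-Baca, 2012)

*Let $\beta\le3$. If the restriction of $\mathcal D$ to every pair of players is tree-like, but $\mathcal D$ is not, then some player has two dependent variables.*

If all pair graphs are forests, a player with two dependent variables needs at least five joint settings. So all proper subsets of the designs in Table 1 are tree-like. By Jensen's inequality, each of these designs has $E(\pi)=\log(5/4)$ for uniform $\pi$.

### The number of outcomes

In theorem 4(a), two outcomes are enough. In theorem 1, no fixed number is.

**Theorem 5**

*For every $\gamma\ge2$ there is a design with $(\gamma-1)^2+2$ players that is not tree-like, although every no-signalling law with $\gamma$ outcomes is LR on it.*

## 4. Discussion

When the number of outcomes is unrestricted, the tree-like subsets of a design determine whether LR can be tested against no-signalling alternatives, and how strong the evidence per run can be. Theorem 2 is not specific to physics. For instance, it shows that the linear programming relaxation of a graphical model, based on a given family of clusters, is exact for all finite state spaces and all potentials only if the clusters and their subsets contain a junction tree for the model.

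For quantum laws with $\alpha\ge3$ and $\beta\ge4$, our results are incomplete. Tree-like designs still cannot refute LR, and $E(\pi)$ is still an upper bound. We have not been able to decide whether every other design admits a quantum violation. The pairs (2), each completed by a setting of the third player that is used nowhere else, form a small undecided case.

## Appendix

### Proof of lemma 1

Let $G$ be the graph on $V$ whose edges are the two-element members of $\mathcal B$. We shall choose a set $W\subset V$ and give all variables outside $W$ a single outcome. It then suffices to define $r$ on the members of $\mathcal B$ contained in $W$.

Suppose first that some clique of $G$ is not in $\mathcal B$, and let $W$ be a minimal one. Then $k=|W|\ge3$, and the members of $\mathcal B$ contained in $W$ are its proper subsets. Take outcomes in the integers modulo $k-1$, and choose residues $c_w$, $w\in W$, with sum 1. On $W\setminus\{w\}$, let $r$ be uniform on the vectors with sum $c_w$. On smaller sets, let it be uniform. This family is consistent. Adding the $k$ equations gives $0\equiv1\pmod{k-1}$, so it is contradictory.

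Otherwise, $\mathcal B$ consists of all cliques of $G$. A chordal graph has a junction tree labelled by its maximal cliques (Buneman, 1974), so $G$ is not chordal. Let $W$ be a chordless cycle of length at least four. The non-empty members of $\mathcal B$ contained in $W$ are its vertices and edges. Let the outcomes be uniform bits, different on one edge and equal on all others. This family is also consistent and contradictory. ∎

### Proof of lemma 2

Call $g=(S,t)$ a *gap* if $S\in\mathcal B$ and $r_S(t)=0$. Since the one-dimensional marginals are uniform, this implies $|S|\ge2$. Let $\mathcal G$ be the finite set of gaps for which $S$ is contained in no member of $\mathcal D$. For $g=(S,t)\in\mathcal G$, let $p^g$ be a consistent family on $\mathcal B_S$ that is contradictory on $\mathcal D$.

For $U\in\mathcal B$, define $p_U$ by the following sampling scheme.

1. Draw $\xi_U$ from $r_U$.
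2. For each $g=(S,t)\in\mathcal G$, put
$$U_g=\{v\in U: v\notin S\ \text{ or }\ \xi_v=t_v\}.$$
Draw $(\eta^g_v)_{v\in U_g}$ from $p^g_{U_g}$, independently for different $g$ given $\xi_U$. For $v\in U\setminus U_g$, put $\eta_v^g=*$, a new symbol.
3. Report $(\xi_v,(\eta_v^g)_{g\in\mathcal G})$ as the outcome of $v$.

The inclusion $S\subset U_g$ would require $S\subset U$ and $\xi_S=t$, which has probability zero. Hence $U_g\in\mathcal B_S$, and step 2 is well defined.

To check consistency, let $U'\subset U$. Then $\xi_{U'}$ has distribution $r_{U'}$, and $U_g\cap U'=U'_g$ depends only on $\xi_{U'}$. Given $\xi_U$, the restrictions of the $\eta^g$ to the sets $U'_g$ are independent, with distributions $p^g_{U'_g}$. So the marginal of $p_U$ on $U'$ is $p_{U'}$.

Finally, suppose that an assignment $(z,(y^g)_{g\in\mathcal G})$ has positive $p_x$-probability for every $x\in\mathcal D$. Since $r$ is contradictory on $\mathcal B$, there is a gap $g=(S,z_S)$. Since $r_x(z_x)>0$ for all $x\in\mathcal D$, no member of $\mathcal D$ contains $S$. Thus $g\in\mathcal G$. For each $x\in\mathcal D$, the value $\xi_x=z_x$ gives $x_g=x$ in step 2, and therefore $p^g_x(y^g_x)>0$. This is impossible, because $p^g$ is contradictory on $\mathcal D$. ∎

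### Proof of theorem 2

Assume (i), and choose a root of the tree. Draw the variables in the root label $S$ from $p_S$. Moving away from the root, draw the variables in each label $U$ from $p_U$, conditionally on those shared with the parent. By connectedness, no other variable of $U$ has been drawn before. By consistency and induction, each label $U$ has distribution $p_U$. Giving arbitrary values to the remaining variables yields (ii).

If (ii) holds, any $z$ with $q(z)>0$ has $p_x(z_x)>0$ for all $x\in\mathcal D$. This gives (iii).

For the remaining implication, fix $V$ and $\mathcal D$. We show by induction on $|\mathcal B|$ that, if (i) fails, so does (iii). If (i) fails, there is in particular no junction tree for $\mathcal B$ in $\mathcal B$, so lemma 1 provides $r$. For every $S$ as in lemma 2, $\mathcal B_S$ is a strictly smaller complex containing $\mathcal D$, and (i) fails for it too. The induction hypothesis provides the families required in lemma 2, which completes the step. If there is no such $S$, the induction hypothesis is not needed, and this covers the start of the induction. ∎

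### Proof of theorem 1

We may assume $\mathcal D\ne\emptyset$. Let $\mathcal B$ consist of the sets with at most one variable of each player. No-signalling laws are exactly the consistent families on $\mathcal B$, once the outcome sets are made equal by adding outcomes of probability zero.

A perfect phylogeny is a junction tree for $\mathcal D$ in $\mathcal B$. Conversely, take such a junction tree. If some label has no variable of player $i$, then some such label is adjacent to a label that has one. Copy that variable into it. This preserves connectedness, and repeating it turns all labels into joint settings. So $\mathcal D$ is tree-like if and only if (i) of theorem 2 holds, and the result follows. ∎

### Proof of theorem 3

Let $p$ be no-signalling. For every tree-like $\mathcal F\subset\mathcal D$, theorem 1 gives a distribution $q^{\mathcal F}$ that matches $p$ on $\mathcal F$. The mixture $q=\sum_{\mathcal F}\lambda_{\mathcal F}q^{\mathcal F}$ satisfies $q_x\ge(\sum_{\mathcal F\ni x}\lambda_{\mathcal F})\,p_x$. Hence $K_\pi(p)\le E(\pi)$.

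For the lower bound, suppose that we have events $T_x\subset\Omega^x$ such that

$$\mathcal F(z)=\{x\in\mathcal D:z_x\in T_x\}\ \text{ is tree-like for every assignment }z. \tag{4}$$

Put $t_x=p_x(T_x)$, and let $h$ be the binary entropy function. For any $q$, grouping the outcomes into $T_x$ and its complement shows that

$$\sum_zp_x(z)\log\frac{p_x(z)}{q_x(z)}\ge-t_x\log q_x(T_x)-h(t_x).$$

If $\lambda$ is the distribution of $\mathcal F(z)$ under $q$, then $q_x(T_x)=\sum_{\mathcal F\ni x}\lambda_{\mathcal F}$. Therefore

$$K_\pi(p)\ge E(\pi)\min_xt_x-\max_xh(t_x). \tag{5}$$

For each $\mathcal F\subset\mathcal D$ that is not tree-like, take a no-signalling law $p^{\mathcal F}$ that is contradictory on $\mathcal F$. Let $p$ be the product of these laws, and let $T_x$ be the support of $p_x$. If some $\mathcal F=\mathcal F(z)$ were not tree-like, the corresponding component of $z$ would have positive $p^{\mathcal F}_x$-probability for all $x\in\mathcal F$, which is impossible. So (4) holds with all $t_x=1$, and (5) gives $K_\pi(p)\ge E(\pi)$. ∎

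### Proof of theorem 4

(a) Variables that are not mentioned get constant outcomes. Note that a distribution $q$ satisfying (1) also matches $p$ on all subsets of members of $\mathcal D$.

Suppose first that a pair graph has a cycle $v_0,\dots,v_{2m-1}$, with $m\ge2$. Let the two players share $(\vert00\rangle+\vert11\rangle)/\sqrt2$. At $v_k$, measure $Z\cos\theta_k+X\sin\theta_k$, where $\theta_k=k\pi/(2m)$ and $\pi$ here denotes the usual constant. Consider the $2m$ events that the outcomes of $v_k$ and $v_{k+1}$ differ, for $0\le k\le2m-2$, and that those of $v_{2m-1}$ and $v_0$ agree. Every assignment lies in at least one of them. Their probabilities add up to

$$2m\sin^2\frac{\pi}{4m}\le\frac{\pi^2}{8m}<1,$$

so (1) fails. This settles $\alpha=2$.

Now let $\beta\le3$ and let all pair graphs be forests. By lemma 3, some player $A$ has two dependent variables, say $A_1$ and $A_2$. Each of the two variables witnessing that $A_i$ is dependent is adjacent to $A_i$ and to another variable of $A$. These two other variables differ, since there is no cycle. After relabelling, we therefore have paths

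$$A_1-B_1-A_2-B_2-A_3\qquad\text{and}\qquad A_2-C_1-A_1-C_2-A_3. \tag{6}$$

The players $B$ and $C$ are different, since a forest has only one path from $A_1$ to $A_3$. For the same reason, $B_1,B_2,C_1,C_2$ have no further neighbours among the variables of $A$, and each of $B_3,C_3$ has at most one. Say that $abc$ *occurs* if some member of $\mathcal D$ contains $A_a,B_b,C_c$.

*Case I: both 111 and 211 occur.* Use experiment I. By the edges $A_3B_2$ and $A_3C_2$, a distribution satisfying (1) has $B_2=C_2$ almost surely. Hence

$$A_1C_2+A_2B_2+A_1B_1C_1-A_2B_1C_1=(A_1+A_2)B_2+(A_1-A_2)B_1C_1\le2 .$$

But (1) fixes the expectation of each of the four terms on the left, sign included, at $1/\sqrt2$. This is a contradiction.

Interchanging $A_1$ with $A_2$ and $B$ with $C$ preserves (6) and interchanges 111 and 211. So in the remaining cases we may assume that 211 does not occur. The edge $A_2B_1$ must then come from 213. Thus $A_2$ is the only variable of $A$ adjacent to $C_3$, and the edge $A_3B_2$ comes from 322. In particular, $B_2C_2$ is an edge.

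*Case II: 111 occurs.* Then 221 occurs too. Indeed, otherwise the edges $A_2B_2$ and $A_2C_1$ come from 223 and 231. Then $B_3$ is not adjacent to $A_1$, so $A_1C_2$ comes from 112. But 112, 322, 223 and 213 give the cycle $B_1C_2B_2C_3$.

Use experiment II. On the edges $A_1C_2$, $C_2B_2$ and $B_1A_2$, we have with probability one

$$A_1=-1\Rightarrow C_2=1,\qquad C_2=1\Rightarrow B_2=1,\qquad B_1=-1\Rightarrow A_2=1,$$

because the projection for each premise annihilates $\vert{+}{+}1\rangle$. Under (1), the event $(A_1,B_1,C_1)=(-1,-1,1)$ thus implies $(A_2,B_2,C_1)=(1,1,1)$ almost surely. These events have probabilities $1/40$ and $0$, a contradiction.

*Case III: 111 does not occur.* Then $A_1C_1$ comes from 131, so $B_3$ is not adjacent to $A_2$. Consequently, $A_1B_1$ comes from 112 and $A_2C_1$ from 221. Use experiment III. On the edges $A_1C_1$, $B_1A_2$ and $C_2B_2$, we have with probability one

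$$A_1=-1\Rightarrow C_1=1,\qquad B_1=-1\Rightarrow A_2=1,\qquad C_2=-1\Rightarrow B_2=1,$$

because the projection for each premise annihilates $\vert{+}{+}{+}\rangle$. Under (1), the event $A_1=B_1=C_2=-1$ thus implies $A_2=B_2=C_1=1$ almost surely. These events have probabilities $1/56$ and $0$, again a contradiction.

(b) The upper bound follows from theorem 3. For the lower bound we repeat an experiment with unchanged settings, a device also used by Mančinska & Vidick (2014).

By (a) and taking products, there is a quantum law $p$ that is not LR on any subset of $\mathcal D$ that is not tree-like. By compactness, there is an $\epsilon>0$ such that, for every $q$, the set $\{x\in\mathcal D:\|q_x-p_x\|_1\le\epsilon\}$ is tree-like.

Let $p^{(n)}$ be the product of $n$ copies of $p$. Let $T_x$ be the event that the empirical distribution of the $n$ outcomes at $x$ is within $\epsilon$ of $p_x$. An assignment for $p^{(n)}$ is a list of $n$ assignments for $p$, and taking their empirical distribution for $q$ shows that (4) holds. By the law of large numbers, $t_x\to1$ for every $x$. Hence (5) gives $\liminf_nK_\pi(p^{(n)})\ge E(\pi)$. ∎

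### Proof of theorem 5

Put $m=(\gamma-1)^2+1$. One player has variables $a,a'$, and each of $m$ further players $j$ has variables $u_j,v_j$. Consider the $m+1$ paths

$$a-u_j-a'\quad(1\le j\le m),\qquad a-v_1-\cdots-v_m-a' .$$

Complete each edge to a joint setting by giving all other players a new setting used nowhere else. This defines $\mathcal D$. Unused settings can be added to make $\beta$ the same for all players.

Suppose that $\mathcal D$ has a perfect phylogeny. The subtrees of $a$ and $a'$ are disjoint, so some tree edge separates them. Consecutive variables on a path have intersecting subtrees, so each path has an interior variable whose subtree contains that tree edge. One label then contains all $u_j$ and some $v_j$, which is impossible.

Now let $p$ be no-signalling with $\gamma$ outcomes. For each path, consider the couplings of the distributions of $a$ and $a'$ that extend to a distribution on the path with the edge marginals prescribed by $p$. This gives $m+1$ convex sets in an affine space of dimension at most $(\gamma-1)^2=m-1$.

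Any $m$ of these sets intersect by theorem 2, since the edges of any $m$ paths have a junction tree with at most one variable per player in each label. To see this, write $U=\{u_1,\dots,u_m\}$. If the long path is omitted, take the two labels $U\cup\{a\}$ and $U\cup\{a'\}$. If the path through $u_j$ is omitted, take the following labels, in this order:

$$\{a,v_1,\dots,v_j\},\quad (U\setminus\{u_j\})\cup\{a,v_j\},\quad (U\setminus\{u_j\})\cup\{a',v_j\},\quad\{a',v_j,\dots,v_m\}.$$

By Helly's theorem, all $m+1$ sets have a common element. Draw $(a,a')$ from it, and extend along the paths conditionally independently. Finally, draw the new variables of each member of $\mathcal D$ conditionally on its edge. The resulting distribution satisfies (1). ∎
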